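# Facility Location with Private Preferred Distances: Constant Approximation in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study facility location when each of $n$ agents has a public location and a private preferred distance to the facility. An agent's cost is the difference between her actual and preferred distances. Cole and Jangir showed that on the line and in the plane the best truthful additive error is $\Theta(nB)$, where $B$ bounds the preferred distances, and that this order is reached by ignoring the reports.

We show that using the reports yields a multiplicative guarantee. For one facility in Euclidean space $\mathbb R^d$, we give a truthful-in-expectation mechanism whose approximation ratio for the social cost depends only on $d$. The ratio is at most $6$ on the line, an absolute constant in the plane, and $d^{O(d)}$ in general.

Two lower bounds mark the limits of this result. For $d\ge2$, every universally truthful mechanism has ratio $\Omega(n/\log n)$. With two facilities, even on the line, every truthful-in-expectation mechanism has ratio $\Omega(n^{1/6})$.

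**Keywords:** Facility Location · Mechanism Design without Money · Doubly-Peaked Preferences · Approximation Algorithms.

## 1 Introduction

In the facility location game of Procaccia and Tennenholtz [13], agents report their locations and want the facility nearby. On the line, the median report is both truthful and optimal [11]. Filos-Ratsikas et al. [7] observed that residents often want a facility such as a school at some positive distance, so that each has two ideal points on the line. Cole and Jangir [4] argued that a planner knows where the residents live but not which distances they prefer. They therefore made the locations public and the preferred distances private.

The approximation bounds in both papers are additive in nature. A ratio is obtained only after adding a constant $c>0$ to every agent's cost, and it has the form $1+O(B/c)$. Such a bound says little when a good location exists. For example, the Median algorithm of [4] can have cost $\Omega(nB)$ when some location has cost zero. Thus it was not known whether a truthful planner can find a good location whenever there is one. We show that, for one facility and Euclidean distances, this can be done up to a factor depending only on the dimension.

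### 1.1 Spheres of Ideal Points

An agent's ideal points form a sphere centered at her location. A natural plan is to draw agents at random and intersect their spheres. Each drawn agent gets the distance she asks for, so she has no reason to lie.

This works on the line. In the plane, however, two circles may be almost tangent, and then an error of $\eta$ in one radius moves their intersection by about $\sqrt\eta$. Which pairs are almost tangent depends on the reports. If we avoid such pairs, an agent may lie in order to be drawn.

Our solution uses a random threshold. If the drawn agent is far enough from tangency, she gets her distance. Otherwise she does not, but the facility is confined to a small cap around the tangent point. The cap limits what she can lose, and hence what she can gain by lying. It also tells the mechanism where to look next.

### 1.2 Our Results

All distances are Euclidean, and the objective is the sum of the agents' costs.

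- For one facility in $\mathbb R^d$, we give a truthful-in-expectation mechanism, Shrinking-Cap, with ratio $d^{O(d)}$ (Theorem 4). The ratio does not depend on the number of agents, their locations, or their preferred distances. In the plane it is below $10^6$; we have not optimized the constants.
- On the line, the mechanism is universally truthful and has ratio at most $6$ (Theorem 3).
- If a bound $B$ on the preferred distances is known, a variant keeps the ratio up to a factor of $5$ and also has additive error at most $14nB$ (Theorem 5). On the line and in the plane, this error is optimal up to a constant factor [4].
- For $d\ge2$, every universally truthful mechanism, and so every deterministic strategy-proof one, has ratio $\Omega(n/\log n)$ (Theorem 1).
- For $k\ge2$ facilities on the line, every truthful-in-expectation mechanism has ratio $\Omega((n/k)^{1/6})$ (Theorem 2). Cole and Jangir asked whether the reports can be used to improve on their $k$-Median algorithm. Theorem 2 shows that no such improvement reaches a constant ratio.

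### 1.3 Related Work

The closest work is [4]. For one facility, it proves $\Omega(nB)$ lower bounds on the additive error, on the line and in the plane, and a bound of $\mathrm{OPT}+2nB$ for the Median algorithm. Its Median-Plus mechanisms, for the line and the $L_1$ plane, never do worse than the Median algorithm. The hard instances in [4] have $\mathrm{OPT}=\Theta(nB)$, so they are consistent with our results. Filos-Ratsikas et al. [7] treat private locations on the line and leave the plane for future work.

Our problem can be viewed as regression with absolute loss over the functions $x\mapsto\|x-y\|$. Over a convex class, minimizing the absolute loss is strategy-proof when each agent holds one point [5,3]. Our class is not convex. For linear regression with a squared social loss, Huang et al. [9] sample agents by leverage and fit their reports exactly, and they also separate truthfulness in expectation from universal truthfulness. Their sampling distribution is independent of the reports, while ours is not.

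We use the known idea that a chance of having one's report enforced can deter lying. It appears in the imposing mechanisms of Nissim et al. [12] and Fotakis and Tzamos [8], and in [9]. Our final step is a weighted form of random dictatorship between two candidates; see Feldman et al. [6].

In the standard model, constant ratios are achievable in expectation for two facilities [10], and for three on the line [1]. Theorem 2 shows that private preferred distances behave differently. See [2] for a survey of other variants.

### 1.4 Roadmap

Section 2 fixes notation, and Section 3 proves the lower bounds. Section 4 treats the line. Section 5 contains the main result, and Section 6 adds the additive guarantee. Two short calculations are in the appendix.

## 2 Preliminaries

Agent $i\in[n]$ has a public location $x_i\in\mathbb R^d$ and a private preferred distance $b_i\ge0$. For a facility at $y$, let

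$$f_i(y)=\|y-x_i\|,\qquad \mathrm{cost}_i(y)=|f_i(y)-b_i|,\qquad \mathrm{SC}(y)=\sum_i\mathrm{cost}_i(y).$$

With $k$ facilities, $f_i$ is the distance to the nearest one. We write $\mathrm{OPT}$ for the minimum social cost and $\ell^*$ for an optimal location. A mechanism has *ratio* at most $\alpha$ if its expected social cost is at most $\alpha\cdot\mathrm{OPT}$ on every instance, including those with $\mathrm{OPT}=0$.

A randomized mechanism is *truthful-in-expectation* if no agent can lower her expected cost by misreporting $b_i$, whatever the others report. A deterministic mechanism with this property is *strategy-proof*. A mechanism is *universally truthful* if it is a distribution over strategy-proof mechanisms that does not depend on the reports. Ties are always broken by fixed lexicographic rules.

### 2.1 Partial Group Strategy Proofness

We need the following fact from [10,4]. It holds for any number of facilities.

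**Lemma 1.** *In a truthful-in-expectation mechanism, agents with the same location and the same preferred distance cannot lower their expected cost by misreporting together.*

*Proof.* Change their reports one at a time. No change lowers the expected cost of the agent making it, and all these agents have the same cost function. ∎

## 3 Hardness: Lower Bounds on the Approximation Ratio

**Theorem 1.** *For one facility in $\mathbb R^d$ with $d\ge2$, every universally truthful mechanism has ratio $\Omega(n/\log n)$. This holds even if all preferred distances are at most $1$.*

**Theorem 2.** *For $k\ge2$ facilities on the line, every truthful-in-expectation mechanism has ratio $\Omega((n/k)^{1/6})$. This holds even if all preferred distances are at most $6$.*

Both proofs use large groups of *anchor* agents, whose reports never change, to restrict the outcomes that a good mechanism can choose.

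### Proof of Theorem 1

Place $N=n-2\ge50$ anchors at the origin, with preferred distance $\frac12$. Place Agents 1 and 2 at $(\mp\frac12,0,\dots,0)$. Profile $(s,t)$ has $b_1=s$ and $b_2=t$. If $e=\big|\|y\|-\frac12\big|$ is an anchor's cost, then

$$f_1(y)^2+f_2(y)^2=\tfrac12+2\|y\|^2\ge1-2e.\tag{1}$$

If $s^2+t^2=1$, then $\mathrm{OPT}=0$. Placing the facility at $x_2$ shows that $\mathrm{OPT}\le\eta$ at $(1-\eta,0)$, for $0\le\eta\le1$.

Let $K=N/50$ and $\eta_j=\frac35(\frac45)^j$. Let $J=O(\log n)$ be the least index with $\eta_J\le1/(8K^2)$. The *test profiles* are $(0,0)$, the profiles

$$(1-\eta_j,\,0)\quad\text{and}\quad\Big(1-\eta_j,\sqrt{1-(1-\eta_j)^2}\Big)\qquad(0\le j\le J),$$

and their images under exchanging the two agents. There are $4J+5$ of them.

**Observation 1.** *No strategy-proof mechanism has cost at most $K\cdot\mathrm{OPT}$ on every test profile.*

*Proof.* Suppose one does. At $(1-\eta_j,0)$ we have $e\le\eta_j/50$, so (1) gives $f_1^2+f_2^2\ge1-\eta_j/25$. Let $\tau=1-\eta_J/4\ge\frac{31}{32}$. We show by downward induction on $j$ that $f_1\ge\tau$ at $(1-\eta_j,0)$.

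For $j=J$, Agent 2's cost is $f_2\le K\eta_J$, so $f_2^2\le\eta_J/8$. Hence $f_1^2\ge\tau$, and so $f_1\ge\tau$.

Suppose the claim holds for $j$. At $(1-\eta_j,0)$, Agent 1's cost is at least $\eta_j-\eta_J/4$, and no other report gives her less. Therefore

$$\text{at every profile }(s,0),\qquad f_1\ge\tau\quad\text{or}\quad f_1\le1-\tfrac74\eta_j.\tag{2}$$

If $j\ge1$, let $\eta=\eta_{j-1}=\frac54\eta_j$ and consider $(1-\eta,0)$. Agent 2 could report $\sqrt{1-(1-\eta)^2}$ and would then get exactly that distance. So $f_2^2\le1-(1-\eta)^2$. As $\eta\le\frac35$,

$$f_1^2\ge(1-\eta)^2-\eta/25>\big(1-\tfrac75\eta\big)^2=\big(1-\tfrac74\eta_j\big)^2.$$

By (2), $f_1\ge\tau$. This completes the induction.

For $j=0$, the second alternative in (2) is impossible, because $\frac74\eta_0>1$. So $f_1\ge\tau$ at $(0,0)$, and by symmetry $f_2\ge\tau$ there. The equality in (1) gives $\|y\|>0.8$. But $\mathrm{OPT}\le1$ at $(0,0)$, so $e\le1/50$, a contradiction. ∎

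Now consider a universally truthful mechanism of ratio $\alpha$. By Markov's inequality, its cost exceeds $K\cdot\mathrm{OPT}$ on a given profile with probability at most $\alpha/K$. Observation 1 and a union bound give $\alpha\ge K/(4J+5)$. ∎

### Proof of Theorem 2

Let the integer $\alpha$ bound the ratio, and let $T$ be a large absolute integer constant. Set

$$\tau=1/T,\qquad w=T\alpha,\qquad\gamma=1/w^2,\qquad N=10w^6.$$

We derive a contradiction from $n\ge kN+w+1$, which proves the theorem. Below, $O(\cdot)$ hides only absolute constants, independent of $T$.

There are $k$ anchor sites, each with at least $N$ agents. Two are at $-\frac12$ and $\frac{21}2$, with preferred distance $\frac12$. The others are at $100,200,\dots$, with preferred distance $0$. Group 1 consists of $w$ agents at $z_1=5-\gamma/2$, and Agent 2 is at $z_2=5-\frac14$. In profile $(s,t)\in[0,1]^2$, their preferred distances are $z_1+s$ and $z_2+t$.

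Call an outcome *ideal* if it gives every anchor cost zero. It then has one facility in $\{0,-1\}$ and one in $\{10,11\}$. The *offset* of an agent at $z$ is her distance to the nearest facility minus $z$. There are three types of ideal outcome.

| Type | Facilities | Offset of Group 1 | Offset of Agent 2 |
|---|---|---|---|
| P | $\{0,10\}$ or $\{0,11\}$ | $0$ | $0$ |
| Q | $\{-1,10\}$ | $\gamma$ | $1/2$ |
| R | $\{-1,11\}$ | $1$ | $1$ |

For any outcome, let $e$ be the total cost of $k$ anchors, one from each site. If $e\le1$, the sites use distinct facilities, each within $e$ of an ideal position, and we assign the corresponding type. If $e>1$, we assign type P; here both offsets lie in $[-5,1+e]$. In either case, the offsets are within $5e$ of those in the table.

Every profile has $\mathrm{OPT}\le w+1$, so $\mathbb E[5e]\le5\alpha(w+1)/N\le\tau\gamma^2$. Let $p,q,r$ be the probabilities of the three types. Up to an error of $\tau\gamma^2$, the expected costs of a Group 1 agent with parameter $s$ and of Agent 2 with parameter $t$ are

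$$u_s=ps+q|s-\gamma|+r(1-s),\qquad v_t=pt+q|t-\tfrac12|+r(1-t).$$

By Lemma 1, a change of report by Group 1, or by Agent 2, lowers the corresponding quantity by at most $2\tau\gamma^2$. For $s^*=\frac12+\frac\gamma4$ and $t^*=\frac14-\frac\gamma{20}$,

$$u_\gamma=\gamma p+(1-\gamma)r,\qquad u_{s^*}=\tfrac12-\tfrac{3\gamma}4+\gamma\big(p+\tfrac r2\big),\qquad v_{t^*}=t^*+\tfrac\gamma{10}(1-p)+\tfrac r2.$$

Since $\mathrm{OPT}=0$ at $(0,0)$ and at $(\gamma,\frac12)$, we have $p=1$ at the first profile and $q=1$ at the second.

**Observation 2.** *At $(\gamma,t^*)$, $p\ge1-O(\tau)$.*

*Proof.* At $(\gamma,0)$ we have $\mathrm{OPT}\le w\gamma$. So $(1-p)/2\le v_0\le\alpha w\gamma+\tau\gamma^2=O(\tau)$. Group 1 could move to $(0,0)$, so $\gamma p+(1-\gamma)r\le\gamma+2\tau\gamma^2$. Hence $r=O(\tau\gamma)$ at $(\gamma,0)$.

At $(\gamma,t^*)$, Agent 2 could move to $(\gamma,0)$. Therefore $\frac\gamma{10}(1-p)+\frac r2=O(\tau\gamma)$. ∎

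**Observation 3.** *At $(s^*,t^*)$, $r\le\gamma(\frac15+O(\tau))$.*

*Proof.* At $(s^*,\frac12)$, Group 1 could move to $(\gamma,\frac12)$. So $\gamma(p+\frac r2)\le2\tau\gamma^2$, and $r\le4\tau\gamma$. At $(s^*,t^*)$, Agent 2 could move to $(s^*,\frac12)$. So $\frac r2\le\frac\gamma{10}+O(\tau\gamma)$. ∎

**Observation 4.** *At $(s^*,t^*)$, $p\le\frac12+O(\tau)$.*

*Proof.* At $(1,t^*)$ we have $\mathrm{OPT}\le1$, so each Group 1 agent has expected cost at most $\alpha/w=\tau$. Thus $p\le u_1=O(\tau)$, and $p+\frac r2\le\frac12+O(\tau)$. At $(s^*,t^*)$, Group 1 could move to $(1,t^*)$, so the last bound holds there too. ∎

At $(\gamma,t^*)$, Observation 2 gives $u_\gamma\ge\gamma(1-O(\tau))$. If Group 1 reports $s^*$ instead, Observations 3 and 4 give $u_\gamma\le\gamma(\frac7{10}+O(\tau))$. For large $T$, this contradicts Lemma 1. ∎

## 4 The Draw-and-Vote Mechanism

We begin with two steps that are used in every dimension.

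- **Draw.** Choose an agent $j$ uniformly at random, and restrict the facility to $\{y:f_j(y)=b_j\}$.
- **Vote.** Given two points $p,q$, let $w_i=|f_i(p)-f_i(q)|$. Choose agent $i$ with probability proportional to $w_i$, and output the point that is better according to her report. If all $w_i$ are zero, output either point.

On the line, a draw leaves the points $x_j\pm b_j$. The Draw-and-Vote mechanism holds a vote between them.

**Theorem 3.** *For one facility on the line, Draw-and-Vote is universally truthful and has ratio at most $6$.*

**Lemma 2.** *In any dimension, the best point left by a draw has expected social cost at most $2\,\mathrm{OPT}$.*

*Proof.* Some point that is left lies at distance $\mathrm{cost}_j(\ell^*)$ from $\ell^*$. Its social cost is at most $\mathrm{OPT}+n\,\mathrm{cost}_j(\ell^*)$. Average over $j$. ∎

**Lemma 3.** *A vote has expected social cost at most $3\min\{\mathrm{SC}(p),\mathrm{SC}(q)\}$.*

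*Proof.* Suppose $p$ is the better point. Let $w=\sum_iw_i$, so that $\mathrm{SC}(q)\le\mathrm{SC}(p)+w$. An agent who picks $q$ has $w_i\le\mathrm{cost}_i(p)+\mathrm{cost}_i(q)\le2\,\mathrm{cost}_i(p)$. So the probability of $q$, multiplied by $w$, is at most $2\,\mathrm{SC}(p)$. ∎

*Proof of Theorem 3.* The ratio follows from Lemmas 2 and 3. For truthfulness, fix $j$ and the random number used to select the voter. Agent $j$ has cost zero if she is truthful. Any other agent's report matters only if she is the voter, and then it affects only the choice between two fixed points. ∎

## 5 The Shrinking-Cap Mechanism

**Theorem 4.** *For one facility in Euclidean space $\mathbb R^d$ with $d\ge2$, Shrinking-Cap is truthful-in-expectation and has ratio at most*

$$\alpha_d=6\,\big(400(d-1)\big)^{2(d-1)}.$$

### 5.1 Slopes on a Sphere

Let $\Sigma\subset\mathbb R^d$ be a round sphere of dimension $m\ge1$ and radius $\rho$. Let $\sigma$ denote geodesic distance on $\Sigma$, so that $\|y-z\|\le\sigma(y,z)\le\frac\pi2\|y-z\|$.

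A *cap* is a closed geodesic ball. Equivalently, it is a nonempty intersection of $\Sigma$ with a closed halfspace; it may be a single point or all of $\Sigma$. A cap of a $0$-dimensional sphere is a nonempty subset of its two points. Diameters are always Euclidean.

Agent $i$ is *active* if $f_i$ is not constant on $\Sigma$. The points of $\Sigma$ nearest to and farthest from an active agent are antipodal, and we call them her *poles*. For either pole $h$, we can write $f_i(y)=\phi(\sigma(h,y))$, where $\phi$ is strictly monotone on $[0,\pi\rho]$. Her *level sets* are the two poles and the $(m-1)$-dimensional spheres between them.

The *slope* of an active agent at $y$ is $g_i(y)=|\phi'(\sigma(h,y))|$. For an inactive agent, $g_i=0$. Let

$$g_i(y,r)=\max\{g_i(z):z\in\Sigma,\ \sigma(y,z)\le r\}.$$

The main geometric fact we need is the following. It and the next observation are proved in the appendix.

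**Lemma 4.** *The function $|\phi'|$ is continuous and concave on $[0,\pi\rho]$, and positive in the interior.*

**Observation 5.** *For an active agent $i$, the following hold.*

- *(a) $g_i(y,\lambda r)\le\lambda\,g_i(y,r)$ for $\lambda\ge1$.*
- *(b) If $\sigma(y,z)\le r$, then $|f_i(y)-f_i(z)|\le r\,g_i(y,r)$.*
- *(c) If two level sets are at distance $\delta$, and $\mu$ is the largest slope on or between them, then their $f_i$ values differ by at least $\delta\mu/2$.*
- *(d) For a pole $h$, the function $t\mapsto g_i(h,t)$ is continuous, concave and nondecreasing. It equals $|\phi'(t)|$ wherever its derivative is positive. It is at most $2|\phi'(t)|$ for $t\le\pi\rho/2$.*

### 5.2 The Mechanism

Let $\varepsilon=\frac1{15(d-1)}$. The mechanism maintains a sphere $\Sigma$ and a cap $C$ of $\Sigma$, called the *region*. We write $D$ for the diameter of $C$.

> **Mechanism Shrinking-Cap.** Perform a draw, and let both $\Sigma$ and $C$ be the resulting set. Then repeat the following.
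>
> If every $f_i$ is constant on $C$, output a point of $C$. Otherwise, if $C$ consists of two points, output the result of a vote. Otherwise, perform a *round*:
>
> 1. Let $W_i=\max_{z\in C}g_i(z)$ and $W=\sum_iW_i$. Choose agent $i$ with probability $W_i/W$.
> 2. Let $v$ be the value in the interval $f_i(C)$ closest to her report, and let $\Lambda=\{z\in\Sigma:f_i(z)=v\}$. Let $h$ be her pole nearer to $\Lambda$, and let $t=\sigma(h,\Lambda)$.
> 3. Sample a threshold $\theta\in[0,\varepsilon D]$ with distribution function
> $$\Psi(u)=\min\Big\{1,\ \frac{g_i(h,u)}{g_i(h,\varepsilon D)}\Big\}\qquad(u\ge0).$$
> 4. If $\theta\le t$, **fix**: replace $C$ by $\{z\in\Lambda:\sigma(z,C)\le\varepsilon D\}$, and replace $\Sigma$ by $\Lambda$.
> 5. If $\theta>t$, **shrink**: replace $C$ by the cap of radius $\theta$ about $h$.
>
> If the rounds never end, output the point to which the regions converge.

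Since $\Lambda$ meets $C$, the new region is a nonempty cap in both cases. After a fix, it lies within $\varepsilon D$ of $C$ and has diameter at most $(1+2\varepsilon)D$. After a shrink, it lies within $2\varepsilon D$ of $C$ and has diameter at most $2\varepsilon D$. There are at most $d-1$ fixes, so the diameters tend to zero geometrically.

The regions need not be nested, but they cannot drift far.

**Lemma 5.** *From any state $(\Sigma,C)$, all later regions and the output lie in $\Sigma$ and within Euclidean distance $D/5$ of $C$. After a shrink, they lie within geodesic distance $\sqrt3\,\theta$ of $h$.*

*Proof.* Let $m$ be the dimension of $\Sigma$. We prove the bound $3m\varepsilon D\le D/5$ by induction on the number of intervening rounds. If the first round is a fix, the distance is at most

$$\varepsilon D+3(m-1)\varepsilon(1+2\varepsilon)D\le3m\varepsilon D.$$

If it is a shrink, the distance is at most $2\varepsilon D+\frac15\cdot2\varepsilon D\le3\varepsilon D$. In particular, the regions of an infinite run converge to a point, and that point obeys the same bound.

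After a shrink, the region has diameter at most $2\theta$. So every later point is within geodesic distance $\theta+\frac\pi2\cdot\frac{2\theta}5<\sqrt3\,\theta$ of $h$. ∎

Thus $O(d+\log(1/\eta))$ rounds determine the output to within $\eta$ times the initial diameter, for $0<\eta<1$.

### 5.3 Truthfulness

An agent may be chosen in many rounds. We first consider a lie that is used in only one of them.

**Lemma 6.** *Suppose agent $i$ is chosen in a round, and her true preferred distance $b$ will be used in all later steps. Then using $b$ in this round minimizes her expected cost.*

*Proof.* Fix one of her poles $h$, with its functions $\phi$ and $\Psi$. Let $V(u)$ be her expected cost if the mechanism continues from the cap of radius $u$ about $h$. This does not depend on the report used in the current round.

A fix guarantees that the output lies in $\Lambda$. So if $\Lambda$ is at distance $t\le\pi\rho/2$ from $h$, her expected cost is

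$$H(t)=\Psi(t)\,|\phi(t)-b|+\int_t^\infty V(u)\,\Psi'(u)\,du.$$

The function $H$ is absolutely continuous, and almost everywhere

$$H'(t)=\Psi(t)\,\frac{d}{dt}|\phi(t)-b|+\Psi'(t)\big(|\phi(t)-b|-V(t)\big).\tag{3}$$

The first term has magnitude $\Psi(t)|\phi'(t)|$. We show that the second term is no larger in magnitude. It suffices to consider $t>0$ with $\Psi'(t)>0$.

By Lemma 5, a shrink with threshold $t$ leads to an output at some distance $u\le\sqrt3\,t$ from $h$. If $u\le t$, then $|\phi(u)-\phi(t)|\le t\,g_i(h,t)$. If $u>t$, Observation 5(a) gives the same bound:

$$|\phi(u)-\phi(t)|\le\int_t^{\sqrt3\,t}\frac st\,g_i(h,t)\,ds=t\,g_i(h,t).$$

Hence $\big||\phi(t)-b|-V(t)\big|\le t\,g_i(h,t)$. By Observation 5(d), $g_i(h,t)=|\phi'(t)|$. Also, $\Psi$ is concave and nonnegative, so $t\Psi'(t)\le\Psi(t)$. Thus the second term of (3) has magnitude at most $\Psi(t)|\phi'(t)|$.

It follows that $H$ moves weakly in the same direction as $|\phi(t)-b|$. The formulas for the two poles agree at $t=\pi\rho/2$, because $\varepsilon D<\pi\rho/2$. So, as a function of $v$, her expected cost is nonincreasing for $v\le b$ and nondecreasing for $v\ge b$. Every report gives a value in $f_i(C)$, and the true report gives the value closest to $b$. ∎

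**Lemma 7.** *Shrinking-Cap is truthful-in-expectation.*

*Proof.* Fix an agent, her true value $b$, a lie $b'$, and the other reports. Count the draw, each round, and the vote as steps. Let $E_j$ be her expected cost when $b'$ is used in the first $j$ steps and $b$ is used afterwards.

If she is chosen in the draw, the true report gives her cost zero. If she is chosen in the vote, it gives her the better point. Together with Lemma 6, this shows that $E_j\le E_{j+1}$ for all $j$.

Now couple the run defining $E_j$ with the run that always uses $b'$, so that they agree for $j$ steps. If they have not ended by then, Lemma 5 puts their outputs within $\frac75D$ of each other, where $D$ is the current diameter. This tends to zero uniformly as $j\to\infty$. So $E_j$ converges to her expected cost from reporting $b'$, and that cost is at least $E_0$. ∎

### 5.4 The Approximation Ratio

A *stage* is a maximal sequence of rounds on one sphere $\Sigma$. It ends with a fix or continues forever. Let $C_0$ be its first region. Let $C_1$ be the region after the fix, or the limit point if there is no fix. We show that $C_1$ is nearly as good as $C_0$.

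Fix a point $y\in C_0$, and define

$$G(r)=\sum_ig_i(y,r),\qquad\Gamma(r)=r\,G(r).$$

By Observation 5, moving the facility a geodesic distance of at most $r$ from $y$ adds at most $\Gamma(r)$ to the social cost. Also, $\Gamma$ is nondecreasing and $\Gamma(3r)\le9\,\Gamma(r)$.

Call a round *live* if $y$ lies in the region at the start of this round and of every earlier round of the stage. There may be many live rounds, and each gives a badly placed agent another chance to do harm. The next lemma bounds their combined effect. In its sum, $D$ and $W$ take their values in the round in question.

**Lemma 8.** *For every $r>0$,*

$$\mathbb E\Big[\sum_{\text{live rounds}}\frac{\Gamma(\min\{r,2D\})}{W}\Big]\le20\,r.$$

*Proof.* Consider a live round, and let $C$ have center $c$ and geodesic radius $s$. Then $D\le2s$ and $W_i=g_i(c,s)$. By Observation 5(a),

$$g_i(y,2D)\le g_i(c,5s)\le5W_i.\tag{4}$$

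So a live round with $2D\le r$ contributes at most $10D$. Within a stage, the diameter at least halves in each shrink. These rounds therefore contribute at most $10r$ in total.

Call a live round *wide* if $2D>r$. We claim that, given the past and the chosen agent $i$, a wide round is the last wide round with probability at least $g_i(y,r)/(10W_i)$. By (4), this quantity is less than $1$.

If $t\ge\varepsilon D$, the round is certainly a fix, and the claim holds. Otherwise, let $u=\max\{\sigma(h,y),r/4\}$. Suppose $\theta<u$. Then the round is a fix, or it removes $y$ from the region, or the new diameter is below $r/2$. In each case, no wide round follows.

Since $u>0$, the event $\theta<u$ has probability $\Psi(u)$. Since $\sigma(h,y)+r\le5u$ and $\sigma(h,C)<\varepsilon D$,

$$g_i(y,r)\le5\,g_i(h,u),\qquad g_i(h,\varepsilon D)\le g_i(c,s+2\varepsilon D)\le2W_i.$$

Thus $\Psi(u)\ge g_i(y,r)/(10W_i)$, which proves the claim.

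An agent with $W_i=0$ is inactive. So, averaging over $i$, a wide round is the last one with probability at least $G(r)/(10W)$. At most one wide round is last. Hence the expected sum of $G(r)/W$ over the wide rounds is at most $10$, and these rounds also contribute at most $10r$. ∎

**Lemma 9.** *For every $y\in C_0$, we have $\mathbb E\big[\min_{z\in C_1}\mathrm{SC}(z)\big]\le600\,\varepsilon^{-2}\,\mathrm{SC}(y)$.*

*Proof.* Let $R=\sigma(y,C_1)$. Then $\min_{C_1}\mathrm{SC}\le\mathrm{SC}(y)+\Gamma(R)$, so we bound $\mathbb E[\Gamma(R)]$. If there are infinitely many live rounds, the regions converge to $y$ and $R=0$. Otherwise, the last live round is a fix, or a shrink that removes $y$. We charge $\Gamma(R)$ to the agent chosen in that round.

For an active agent $i$, let $\Lambda_i$ be her level set in $\Sigma$ whose value is closest to $b_i$. Let $\delta_i=\sigma(y,\Lambda_i)$. Let $\mu_i$ be her largest slope on or between $\Lambda_i$ and the level set through $y$. These quantities do not change during the stage. By Observation 5(c),

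$$\delta_i\mu_i\le2\,\mathrm{cost}_i(y).\tag{5}$$

Suppose $i$ is chosen in a live round. As $f_i(y)\in f_i(C)$, the set $\Lambda$ lies weakly between $\Lambda_i$ and the level set through $y$. So $\sigma(y,\Lambda)\le\delta_i$, and the slope on $\Lambda$ is at most $\mu_i$.

Since $\Lambda$ meets $C$, every point of $C$ is within $t+\frac\pi2D$ of $h$. By Observation 5(a),

$$W_i\le\frac3\varepsilon\,g_i\big(h,\max\{t,\varepsilon D\}\big).\tag{6}$$

**Case 1: the round is a fix.** By (6) and Observation 5(d), the probability that $i$ is chosen and a fix occurs is

$$\frac{W_i}{W}\,\Psi(t)\le\frac{3\,g_i(h,t)}{\varepsilon W}\le\frac{6\mu_i}{\varepsilon W}.$$

The new region contains $\Lambda\cap C$, so $R\le2D$. If $\delta_i\le\varepsilon D$, it also contains a point of $\Lambda$ nearest to $y$, so $R\le\delta_i$. In either case, $R\le\min\{2\delta_i/\varepsilon,\,2D\}$.

If $\delta_i=0$, there is no charge. Otherwise, apply Lemma 8 with $r=2\delta_i/\varepsilon$. Over all live rounds, the expected charge to $i$ in this case is at most

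$$\frac{6\mu_i}\varepsilon\cdot20\cdot\frac{2\delta_i}\varepsilon=\frac{240\,\delta_i\mu_i}{\varepsilon^2}.$$

**Case 2: the round is a shrink that removes $y$.** Here $t<\theta<t^*$, where $t^*=\sigma(h,y)$. So $\Lambda$, and hence $\Lambda_i$, is strictly nearer to $h$ than $y$ is. This holds for only one of $i$'s poles. Thus $h$ and $t^*$ are the same in every round in which this case is possible for $i$.

In such a round, $t<\varepsilon D$ and $t^*\le t+\frac\pi2D\le2D$. By Lemma 5, $R\le t^*+\sqrt3\,\theta\le3t^*$. Therefore $\Gamma(R)\le9\,\Gamma(\min\{t^*,2D\})$.

By (6), the probability that $i$ is chosen and this case occurs is

$$\frac{W_i}W\big(\Psi(t^*)-\Psi(t)\big)\le\frac3{\varepsilon W}\big(g_i(h,t^*)-g_i(h,t)\big).$$

If the last difference is positive, then $g_i(h,t^*)$ is attained at a distance between $t$ and $t^*$ from $h$, so it is at most $\mu_i$. By concavity, $g_i(h,t)\ge(t/t^*)\,g_i(h,t^*)$. Hence the difference is at most $\mu_i(t^*-t)/t^*\le\mu_i\delta_i/t^*$.

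Apply Lemma 8 with $r=t^*$. The expected charge to $i$ in this case is at most

$$\frac{3\mu_i\delta_i}{\varepsilon t^*}\cdot9\cdot20\,t^*=\frac{540\,\delta_i\mu_i}\varepsilon.$$

Finally, add the two cases and sum over $i$. Using (5) and $\varepsilon\le\frac1{15}$, we get $\mathbb E[\Gamma(R)]\le552\,\varepsilon^{-2}\,\mathrm{SC}(y)$. ∎

*Proof of Theorem 4.* Truthfulness is Lemma 7. For the ratio, follow the minimum social cost over the current region. After the draw, its expectation is at most $2\,\mathrm{OPT}$ by Lemma 2. There are at most $d-1$ stages. Apply Lemma 9 to each, conditional on the past, with $y$ a best point of its first region. By Lemma 3, the final step loses a factor of at most $3$. So the ratio is at most

$$6\,(600\,\varepsilon^{-2})^{d-1}=6\,\big(135000\,(d-1)^2\big)^{d-1}\le\alpha_d.\qquad∎$$

## 6 Combining with the Median Algorithm

When $\mathrm{OPT}$ is much larger than $nB$, an additive bound is better than a multiplicative one. A small change to the draw gives both. For $d=1$, we use Draw-and-Vote and set $\alpha_1=6$.

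**Theorem 5.** *For one facility in Euclidean space $\mathbb R^d$, suppose a bound $B$ on the preferred distances is known. There is a truthful-in-expectation mechanism with ratio at most $5\alpha_d$ whose social cost is always at most $\mathrm{OPT}+14nB$.*

*Proof.* Let $\mathrm{med}$ minimize $\sum_if_i$, and let $Q$ be the closed ball of radius $4B$ about it. As in [4],

$$\mathrm{SC}(\mathrm{med})\le\sum_if_i(\ell^*)+nB\le\mathrm{OPT}+2nB.$$

In the draw, replace agent $j$'s report by the closest value $v\in f_j(Q)$. Let $\Sigma=\{z:f_j(z)=v\}$, and let $C$ be the part of $\Sigma$ within $8B$ of $\mathrm{med}$. Then continue as before.

The true report gives $j$ the best value she can obtain, so the truthfulness proof still applies. By Lemma 5, the output is within $8B+16B/5\le12B$ of $\mathrm{med}$. This gives the additive bound.

Let $y$ be a best point of $Q$. We claim that $\mathrm{SC}(y)\le3\,\mathrm{OPT}$. This is clear if $\ell^*\in Q$. Otherwise,

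$$4nB\le n\|\ell^*-\mathrm{med}\|\le2\sum_if_i(\ell^*)\le2(\mathrm{OPT}+nB).$$

So $nB\le\mathrm{OPT}$, and $\mathrm{SC}(y)\le\mathrm{SC}(\mathrm{med})\le3\,\mathrm{OPT}$.

The distance $\delta$ from $y$ to $\Sigma$ is at most $\mathrm{cost}_j(y)$. The region $C$ has a point within $2\delta$ of $y$: take a nearest point of $\Sigma$ if $\delta\le4B$, and any point of $\Sigma\cap Q$ otherwise. Averaging over $j$ gives $\mathbb E[\min_C\mathrm{SC}]\le3\,\mathrm{SC}(y)\le9\,\mathrm{OPT}$. This replaces the bound $2\,\mathrm{OPT}$ of Lemma 2, and the rest of the analysis is unchanged. ∎

## 7 Conclusion

For one facility and Euclidean distances, private preferred distances admit a constant approximation ratio in every fixed dimension. Beyond the line, this is possible with truthfulness in expectation but not with universal truthfulness. With two or more facilities, it is impossible even on the line.

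Several questions remain. Our constants are large, and we do not know whether the ratio must grow with $d$. The $L_1$ plane is open, because Lemma 4 fails there: an agent's distance can be constant along part of another agent's diamond. Finally, Theorem 2 leaves open whether two facilities admit a ratio bounded by some function of $n$.

## Appendix: Missing Proofs

*Proof of Lemma 4.* Scale so that $\rho=1$. Changing the pole only reflects $|\phi'|$, so let $h$ be the nearer pole. Let $a<A$ be the minimum and maximum of $f_i$ on $\Sigma$. On $\Sigma$, the function $f_i^2$ agrees with an affine function. Hence

$$\phi(t)^2=a^2\cos^2(t/2)+A^2\sin^2(t/2).$$

Thus $\phi$ and $\phi'$ are positive on $(0,\pi)$. The derivative is continuous on $[0,\pi]$: this is clear if $a>0$, and if $a=0$ then $\phi'(t)=\frac A2\cos(t/2)$.

Write $\phi=\|z\|$, where $z(t)=(a\cos(t/2),\,A\sin(t/2))$. Since $z''=-z/4$ and $|\phi'|\le\|z'\|$,

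$$\phi''=\frac{\|z'\|^2-(\phi')^2+\langle z,z''\rangle}{\phi}\ge-\frac\phi4.$$

Also, $\phi^2$ is a constant plus a multiple of $\cos t$, so $(\phi^2)'''=-(\phi^2)'$. Expanding this identity gives

$$\phi\,\phi'''=-\phi'\,(\phi+3\phi'')\le0.$$

Therefore $\phi'$ is concave. ∎

*Proof of Observation 5.* Let $g=|\phi'|$, which is concave and nonnegative. If $y$ is at distance $t$ from the pole, then $g_i(y,r)$ is the maximum of $g$ on $[t-r,t+r]\cap[0,\pi\rho]$.

(a) Suppose $g_i(y,\lambda r)=g(t')$ with $|t'-t|\le\lambda r$. By concavity, $g\big(t+(t'-t)/\lambda\big)\ge g(t')/\lambda$.

(b) Integrate $g$ between the distances of $y$ and $z$ from the pole.

(c) On an interval of length $\delta$, the area under a nonnegative concave function with maximum $\mu$ is at least $\delta\mu/2$.

(d) The running maximum of $g$ equals $g$ until $g$ reaches its maximum, and is constant afterwards. This gives the first two claims. For $u\le t\le\pi\rho/2$, concavity gives $g(t)\ge g(u)\,\frac{\pi\rho-t}{\pi\rho-u}\ge g(u)/2$. ∎
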